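# Continuity of Robust Receding Horizon Control with Affine Policies and Non-Polytopic Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies robust receding horizon control of linear discrete-time systems with polytopic constraints, where a nominal quadratic cost is minimized over affine feedback policies. Goulart, Kerrigan and Maciejowski proved that the control law is Lipschitz if the disturbance set is a polytope, and asked about other sets, such as ellipsoids. It is shown that their hypothesis cannot be weakened. For **every** compact convex disturbance set that contains the origin and is not a polytope, there is a problem on the same state space whose control law is not locally Lipschitz in the interior of its domain. The law is always locally Hölder with exponent 1/2 in the interior, and this exponent is sharp for every ellipsoid of dimension at least two. For a Euclidean ball in three or more states, there is a problem on which every admissible receding horizon law is discontinuous at a boundary state, whatever the cost. With at most two states, the optimal law is always continuous. Finally, input-to-state stability always holds, but it can be fragile. Every non-polytopic set of the above kind has a linear image, with empty interior, for which measurement errors that vanish arbitrarily fast can hold the state of a suitable system away from the origin forever, without loss of feasibility. All the examples apply to every horizon of at least two steps.

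## 1 Introduction

Affine feedback policies are a standard compromise in robust predictive control. They are less conservative than perturbations of a fixed gain [3] and far cheaper to optimize than arbitrary causal policies. Goulart, Kerrigan and Maciejowski [1] showed that optimizing over them is a convex problem. For a polytopic disturbance set $W$, they proved that the receding horizon control (RHC) law and its value function are Lipschitz [1, Prop. 8], and deduced input-to-state stability (ISS) [1, Thm. 2]. Their conclusions raise the question of extending both results to other disturbance sets, in particular ellipsoids.

The stability part was taken up in [6, 7], where ISS is obtained for general convex constraints by exploiting convexity of the value function. Such results do not settle the continuity part, which matters when a control law is approximated off-line or evaluated at an inexact measurement.

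There is good reason to expect continuity to extend too. Both the smaller class of fixed-gain policies and the larger class of all causal policies give Lipschitz laws for every $W$ (Remark 1). We show that the affine class, which lies between them, behaves differently.

Several related phenomena are known in other settings. Robinson [12] gave a strongly convex parametric program whose solution is not Lipschitz, and Mestres, Allibhoy and Cortés [11] examine the consequences for optimization-based control. Hölder estimates for such programs are classical [14]. Gale, Klee and Rockafellar [4] characterized polytopes by the semicontinuity of the convex functions defined on them. Grimm, Messina, Tuna and Teel [5] found nonlinear predictive controllers with no robustness, and showed that linear-quadratic ones with polyhedral constraints are robust.

The negative examples in these works are free to choose nonlinear functions. Here the dynamics and constraints are linear and $W$ is prescribed. Any curvature has to come from the requirement that an input be affine on $W$.

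Section 2 states the problem, and Section 3 collects the properties that hold for every $W$. The main contributions are in Sections 4–6. Section 4 characterizes the sets $W$ for which the law is always Lipschitz, finds the sharp Hölder exponent for ellipsoids, and gives a lower bound for their polytopic approximations. Section 5 shows that a continuous law need not exist. Section 6 treats measurement errors, and Section 7 concludes.

**Notation and definitions.** The Euclidean norm is $|\cdot|$, $|x|_Q^2:=x^TQx$ and $s_+:=\max\{s,0\}$. A polytope is a bounded polyhedron. An ellipsoid is a set $\{f+Ed:|d|\le1\}$, and its dimension is the rank of $E$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Standing Assumptions

Consider the system
$$x^+=Ax+Bu+w,\qquad w\in W\subset\mathbb R^n,$$
where $W$ is compact and convex and contains the origin. A *design* for $W$ is a tuple $(A,B,\mathcal Z,X_f,K,Q,R,P)$ that meets the hypotheses of [1]. With $A_K:=A+BK$, these are:

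* The sets $\mathcal Z\subset\mathbb R^n\times\mathbb R^m$ and $X_f\subset\mathbb R^n$ are polytopes with the origin in their interiors.
* For all $x\in X_f$, we have $(x,Kx)\in\mathcal Z$ and $A_Kx+W\subseteq X_f$.
* The weights $Q,R,P$ are positive definite, and $P-A_K^TPA_K\succeq Q+K^TRK$.

An affine policy of horizon $N$ has the form
$$u_i=v_i+\sum_{j<i}M_{i,j}w_j,\qquad 0\le i<N.$$
By [1, Thm. 1], this class is equivalent to affine state feedback with memory. The policy is *admissible* at $x_0=x$ if $(x_i,u_i)\in\mathcal Z$ for $i<N$ and $x_N\in X_f$, for all disturbances in $W$.

Let $\mathcal C_N$ be the set of pairs $(x,\mathbf v)$ for which some $\mathbf M$ gives an admissible policy. Let $X_N$ be its projection onto $x$, and let $\kappa_N(x):=\{v_0:(x,\mathbf v)\in\mathcal C_N\}$. As in [1], an *admissible RHC law* is any selection from $\kappa_N$. We have $X_f\subseteq X_1\subseteq X_2\subseteq\cdots$ by [1, Prop. 3].

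The set $\mathcal C_N$ is convex and compact. Indeed, the constraints are closed and convex in $(x,\mathbf v,\mathbf M)$, and we may take each $M_{i,j}$ to vanish on $(\operatorname{span}W)^\perp$. Then $\mathbf M$ is uniformly bounded, because for $w\in W$ the vector $M_{i,j}w$ is a difference of two admissible inputs.

With $\hat x_i$ denoting the disturbance-free states, define
$$J(x,\mathbf v):=\sum_{i<N}\big(|\hat x_i|_Q^2+|v_i|_R^2\big)+|\hat x_N|_P^2,\qquad V_N(x):=\min_{\mathbf v:\,(x,\mathbf v)\in\mathcal C_N}J(x,\mathbf v).$$
Since $J$ is a positive definite quadratic form, $V_N$ is convex and bounded on $X_N$, and the minimizer is unique. Its first input is the *optimal RHC law* $\mu_N(x)$.

**Remark 1.** Whenever the feasible set of pairs $(x,\mathbf v)$ is a polytope, the optimal law is Lipschitz [2]. For any $W$, this is the case if $N=1$ or if $\mathbf M$ is fixed in advance, since $W$ then only changes the right-hand sides of linear constraints.

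It is also the case for arbitrary causal policies. Let $Y_0:=X_f$ and
$$Y_{i+1}:=\{x:\exists u,\ (x,u)\in\mathcal Z,\ Ax+Bu+W\subseteq Y_i\}.$$
These sets are polytopes. A nominal trajectory belongs to an admissible causal policy exactly when $(\hat x_i,v_i)\in\mathcal Z$ and $\hat x_{i+1}+W\subseteq Y_{N-i-1}$ for all $i<N$. These are finitely many linear inequalities.

## 3 Properties That Hold for Every Disturbance Set

In this section $W$, the design and the horizon are arbitrary. Propositions 1 and 3 use standard arguments (compare [14] and [6, 7], respectively). They are included to show how much the later examples leave intact.

**Proposition 1 (Interior Hölder continuity).** *Let $\bar V:=\sup_{X_N}V_N$. If the closed balls of radius $r$ about $x$ and $x'$ lie in $X_N$, then*
$$|\mu_N(x)-\mu_N(x')|_R^2\le 2\bar V|x-x'|/r.$$

*Proof.* Let $\mathbf v,\mathbf v'$ be the minimizers. Their average is feasible at $(x+x')/2$, so the parallelogram identity gives
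$$\tfrac14J(x-x',\mathbf v-\mathbf v')\le\tfrac12V_N(x)+\tfrac12V_N(x')-V_N\big(\tfrac{x+x'}2\big).$$
By convexity, $V_N$ is $(\bar V/r)$-Lipschitz on $[x,x']$. The right side is therefore at most $\bar V|x-x'|/(2r)$. □

**Proposition 2 (Continuity with two states).** *If $n\le2$, then $\mu_N$ is continuous on $X_N$.*

*Proof.* The constraints and cost after stage 0 depend on $(x,v_0)$ only through $y=Ax+Bv_0$. Thus $\mu_N(x)$ minimizes
$$f_x(u):=|u|_R^2+\Phi(Ax+Bu)$$
subject to $(x,u)\in\mathcal Z$, where $\Phi$ is convex and lower semicontinuous with compact domain $S$.

Let $x_k\to x$ and $u_k:=\mu_N(x_k)\to u'$, and put $u:=\mu_N(x)$. By compactness it suffices to show $u'=u$. Let $y_k,y',y$ be the corresponding nominal successors. Define
$$\tilde u_k:=u_k+\tfrac12(u-u'),\qquad \tilde u:=\tfrac12(u+u').$$
Then $(x_k,\tilde u_k)\in\mathcal Z$ for large $k$, because each inequality of $\mathcal Z$ either does not increase in the direction $u-u'$ or is strict at $(x,\tilde u)$.

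We claim that $f_x(u')\le f_x(\tilde u)$. If $y=y'$, optimality of $u_k$ gives $|u_k|_R\le|\tilde u_k|_R$, and the claim follows.

Otherwise $\tilde y:=(y+y')/2$ is not an extreme point of $S$. Near $\tilde y$, the set $S$ then agrees with the whole space, a half-plane or a line. That set contains $S$ and is invariant under translation along $y-y'$. Hence the points $y_k+(y-y')/2$, which tend to $\tilde y$, eventually lie in a fixed polytope in $S$. A convex function is upper semicontinuous on any polytope in its domain [13, Thm. 10.2]. Passing to the limit in $f_{x_k}(u_k)\le f_{x_k}(\tilde u_k)$ proves the claim.

If $u'\ne u$, strict convexity and optimality of $u$ give $f_x(\tilde u)<f_x(u')$, a contradiction. □

**Proposition 3 (ISS).** *There are $\lambda\in(0,1)$ and $C$ such that, for all $x\in X_N$ and $w\in W$, the state $x^+=Ax+B\mu_N(x)+w$ lies in $X_N$ and*
$$\sqrt{V_N(x^+)}\le\lambda\sqrt{V_N(x)}+C|w|.\tag{1}$$
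*Moreover, $|x|_Q^2\le V_N(x)\le C|x|^2$. Hence the closed loop is ISS on $X_N$.*

*Proof.* The policy $u=Kx$ gives $V_N(x)\le|x|_P^2$ on $X_f$. Since $V_N$ is bounded, the quadratic upper bound follows.

Substitute $w_0=w$ in an optimal policy, drop its first stage and append $u=Kx$. The result is admissible at $x^+$. Its nominal inputs are affine in $w$, with uniformly bounded slope. At $w=0$ its cost is at most $V_N(x)-|x|_Q^2\le\lambda^2V_N(x)$. The triangle inequality for the norm $\sqrt J$ gives (1). □

## 4 Lipschitz Continuity Characterizes Polytopes

**Theorem 1 (Characterization).** *The law $\mu_N$ is Lipschitz for every design for $W$ and every $N$ if and only if $W$ is a polytope. If $W$ is not a polytope, there are a design with six inputs and a state $\bar x\in\operatorname{int}X_1$ such that, for every $N\ge2$, the law $\mu_N$ is not Lipschitz on any neighborhood of $\bar x$.*

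**Theorem 2 (Sharp exponent).** *If $W$ is an ellipsoid of dimension at least two, the design in Theorem 1 has the following further property. There are $c>0$ and states $x_k\ne x_k'$, both tending to $\bar x$, such that for every $N\ge2$,*
$$|\mu_N(x_k)-\mu_N(x_k')|\ge c\,|x_k-x_k'|^{1/2}.$$

Sufficiency in Theorem 1 is [1, Prop. 8]. For necessity, we first construct linear constraints for which the set of feasible nominal successors has an infeasible tangent direction. We then choose a cost that detects this direction.

### 4.1 An Infeasible Tangent Direction

Let $h(\nu):=\max_{w\in W}\nu^Tw$ and $\sigma_\nu(x):=h(\nu)-\nu^Tx$, so that $\sigma_\nu\ge0$ on $W$. Given a polyhedron $\mathcal P\subset\mathbb R^n\times\mathbb R^2$, a *section over $y$* is an affine map $\delta:\mathbb R^n\to\mathbb R^2$ such that $(y+w,\delta(w))\in\mathcal P$ for all $w\in W$.

We use a theorem of Klee [8]: a compact convex set in $\mathbb R^n$, $n\ge2$, is a polytope if all its projections onto two-dimensional subspaces are polytopes.

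**Lemma 1 (Tangent direction).** *Suppose that $W$ is not a polytope. There are linearly independent vectors $e,\nu_0$, with $|\nu_0|=1$, and a polyhedron $\mathcal P$ defined by finitely many inequalities of the form*
$$\gamma^T\delta\le\sigma_\nu(x),\qquad \nu^T\nu_0>0,$$
*such that the following hold for $y(s,\varepsilon):=se-\varepsilon\nu_0$.*

*(i) For $s>0$, there is no section over $y(s,0)$.*

*(ii) There are an affine map $d$ and a function $\bar\varepsilon(s)\ge0$, with $\bar\varepsilon(s)=o(s)$ as $s\downarrow0$, such that $sd$ is a section over $y(s,\bar\varepsilon(s))$ for $s>0$.*

*(iii) If $W$ is an ellipsoid, then $\bar\varepsilon(s)=O(s^2)$. In addition, for $0\le s\le1$ and $\varepsilon\ge0$, a section over $y(s,\varepsilon)$ exists only if $\varepsilon\ge cs^2$.*

*Proof. Step 1: a nonlinear piece of $h$.* By Klee's theorem, $h$ is not piecewise linear on some two-dimensional subspace. By compactness of the unit circle there, we can find orthonormal $\nu_0,g$ such that $s\mapsto h(\nu_0+sg)$ is not affine on any interval $[0,s_0]$ with $s_0>0$.

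Let $w_0$ maximize $g^Tw$ among the maximizers of $\nu_0^Tw$ in $W$. The right derivative of $h(\nu_0+sg)$ at zero is $g^Tw_0$. By convexity, the function
$$\varphi(s):=\max_{w\in W}(\nu_0+sg)^T(w-w_0)$$
is positive for $s>0$ and is $o(s)$ as $s\downarrow0$.

*Step 2: an affine dependence.* The function $h$ is differentiable on a dense set, and where it is differentiable, $\nabla h(\nu)$ is the unique maximizer of $\nu^Tw$. For each $j\ge1$, choose a point of differentiability $\nu$ so close to $\nu_0+g/j$ that $\nu^T\nu_0>0$ and $p_j:=\nabla h(\nu)$ satisfies
$$(\nu_0+g/j)^T(p_j-w_0)>0.\tag{2}$$
Then $g^T(p_j-w_0)>0$. By the choice of $w_0$, the number $\nu_0^T(p_j-w_0)$ is strictly negative, and by (2) it tends to zero. Thus there are infinitely many distinct points $p_j$.

Let $L$ be an affine subspace of least dimension $k$ that contains infinitely many of them. Every proper affine subspace of $L$ contains only finitely many. We can therefore choose successively, among the $p_j$ in $L$, points $q_1,\dots,q_{k+2}$ of which any $k+1$ are affinely independent. They satisfy
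$$\sum_i\alpha_i=0,\qquad\sum_i\alpha_iq_i=0,$$
where all $\alpha_i$ are nonzero and this dependence is unique up to scale. Let $\nu_1,\dots,\nu_{k+2}$ be the normals that produced these points.

*Step 3: the constraints.* The vectors $\nu_1,\nu_2$ expose distinct points, so they are not positive multiples of each other. Choose $e$ such that the numbers $\nu_i^Te$, $1\le i\le k+2$, are nonzero and take both signs. Since all $\nu_i^T\nu_0$ are positive, $e$ and $\nu_0$ are linearly independent.

Choose numbers $\beta_i$ with the signs of $-\nu_i^Te$ and with sum zero. The values $\beta_i/\alpha_i$ respect the unique dependence, so there is an affine function $d_1$ with $\alpha_id_1(q_i)=\beta_i$. Put
$$d_2(w):=d_1(w)+\tau\big(g^T(w-w_0)-\nu_0^Te\big),$$
where $\tau>0$ is small enough that
$$\lambda_{il}:=-\frac{\alpha_id_l(q_i)}{\nu_i^Te}>0,\qquad 1\le i\le k+2,\quad l=1,2.$$
Let $d:=(d_1,d_2)$, and define $\mathcal P$ by
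$$\alpha_i\delta_l\le\lambda_{il}\sigma_{\nu_i}(x)\quad\text{for all } i,l,\qquad\delta_2-\delta_1\le\tau\sigma_{\nu_0}(x).$$
Write an affine map as $\delta=sd+r$. By substitution, it is a section over $y(s,\varepsilon)$ if and only if, for all $w\in W$ and all $i,l$,
$$\alpha_ir_l(w)+s\alpha_i\big(d_l(w)-d_l(q_i)\big)-\lambda_{il}\sigma_{\nu_i}(w)\le\varepsilon\lambda_{il}\nu_i^T\nu_0,\tag{3}$$
$$\big(r_2(w)-r_1(w)\big)/\tau+(\nu_0+sg)^T(w-w_0)\le\varepsilon.\tag{4}$$

*Step 4: verification.* Take $r=0$. The maximum over $W$ of the left side of (4) is $\varphi(s)$. That of (3) is
$$\lambda_{il}\big[h(\nu_i+sb)-h(\nu_i)-sb^Tq_i\big],\qquad b:=\alpha_i\nabla d_l/\lambda_{il},$$
which is $o(s)$ because $\nabla h(\nu_i)=q_i$. This proves (ii).

Now take any section with $\varepsilon\ge0$. Setting $w=q_i$ in (3) gives $\alpha_ir_l(q_i)\le C\varepsilon$. These numbers sum to zero over $i$, so $|r_l(q_i)|\le C\varepsilon$. The $q_i$ affinely span $L$, so $|r_l|\le C\varepsilon$ on $W\cap L$. Then (4) gives
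$$\varphi_L(s):=\max_{w\in W\cap L}(\nu_0+sg)^T(w-w_0)\le C\varepsilon.\tag{5}$$
For $s>0$, choose $p_j\in L$ with $1/j\le s$. By (2) and $g^T(p_j-w_0)>0$, we have $\varphi_L(s)>0$. This proves (i).

Finally, let $W$ be an ellipsoid. Its support function $f^T\nu+|E^T\nu|$ is smooth at every $\nu$ for which $\nu^Tw$ is not constant on $W$. This includes $\nu_0,\dots,\nu_{k+2}$, so $\bar\varepsilon(s)=O(s^2)$.

The point $w_0$ is now the unique maximizer of $\nu_0^Tw$, so $p_j\to w_0$ and $w_0\in L$. The set $W\cap L$ is an ellipsoid on which $\nu_0^Tw$ is not constant. Hence $\varphi_L(s)$ equals $|a+sb|$ plus an affine function of $s$, for some vectors $a\ne0$ and $b$. Since $0<\varphi_L\le\varphi=o(s)$, we have $\varphi_L(0)=\varphi_L'(0)=0$, and $\varphi_L$ is not affine near zero. Thus $a$ and $b$ are linearly independent, and $\varphi_L''>0$ on $[0,1]$. Together with (5), this proves (iii). □

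### 4.2 The Design

Take $e,\nu_0,\mathcal P$ from Lemma 1. The input is $u=(s,t,a,b,\delta)\in\mathbb R^4\times\mathbb R^2$, and the system is
$$x^+=se+t\nu_0+w.$$
Let $\Omega$ be a box whose interior contains $se+t\nu_0+W$ for all $|s|,|t|\le1$. Choose independent linear functionals $\ell_1,\ell_2$ with $\ell_i(\nu_0)=-1$, and a number $\varrho>1+\max_i\max_\Omega|\ell_i|$. Set
$$\bar x:=-\varrho\nu_0,\qquad\eta(x):=\ell_1(x)-\varrho,\qquad\zeta(x):=\varrho-\ell_2(x).$$
Then $\eta(\bar x)=\zeta(\bar x)=0$, whereas $\eta<0$ and $\zeta>1$ on $\Omega$.

Define $\mathcal Z$ by
$$(x-\nu_0,\delta)\in\mathcal P,\qquad a\ge2t-1,\qquad a\ge5-4t-6\zeta(x),\qquad b\ge\eta(x)-s,$$
together with $|s|,|t|,|\delta_1|,|\delta_2|\le1$, $|a|,|b|\le20$, and a box constraint on $x$ that is strict on $\Omega\cup\{\bar x\}$. Let
$$K:=0,\qquad X_f:=\{x\in\Omega:(x-\nu_0,0)\in\mathcal P\}.$$
Let $R:=I$ and $P:=Q$, where $Q$ is a positive definite matrix for which $e$ and $\nu_0$ are orthonormal.

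For each normal $\nu$ in $\mathcal P$, we have $\sigma_\nu(w-\nu_0)\ge\nu^T\nu_0>0$ on $W$. Hence $W\subset\operatorname{int}X_f$ and $0\in\operatorname{int}\mathcal Z$. Also $(x,0)\in\mathcal Z$ on $X_f$, and $A_K=0$. These data therefore form a design.

Fix a ball $U$ about $\bar x$ on which $|\eta|,|\zeta|<1/4$, the state bound holds and $(x-\nu_0,0)\in\mathcal P$. The input $u^\circ:=(0,0,10,1,0)$ is feasible throughout $U$ and leads to $x_1\in W$. Thus $U\subseteq X_1$.

### 4.3 Proofs of Theorems 1 and 2

Let $N\ge2$, $x\in U$ and $\varepsilon:=1-t$. The optimal first input has
$$\delta=0,\qquad b=(\eta-s)_+,\qquad a=\max\{1-2\varepsilon,\ 1+4\varepsilon-6\zeta\},$$
where the maximum is at least $1-2\zeta>0$.

At stage 1, the input $\delta$ must be a section over $y(s,\varepsilon)$ that maps $W$ into $[-1,1]^2$. Let $F(s,\varepsilon)$ be the least value of $|\delta(0)|^2$ among such sections, or $+\infty$ if there is none. All other inputs at stages $i\ge1$ can be zero. Hence $V_N(x)=|x|_Q^2+G(\zeta(x),\eta(x))$, where
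$$G(\zeta,\eta):=\min_{|s|\le1,\ 0\le\varepsilon\le2}\ F(s,\varepsilon)+2s^2+(\eta-s)_+^2+H(\varepsilon,\zeta),\tag{6}$$
$$H(\varepsilon,\zeta):=2(1-\varepsilon)^2+\big(\max\{1-2\varepsilon,\ 1+4\varepsilon-6\zeta\}\big)^2.$$

Write $b(\zeta,\eta)$ for the $b$-component of $\mu_N(x)$, which does not depend on $N$. The function $G(\zeta,\cdot)$ is convex. Freezing the minimizer in (6) gives a differentiable majorant that touches it. Therefore
$$\partial_\eta G(\zeta,\eta)=2b(\zeta,\eta).\tag{7}$$
We show that the slope of $G$ in $\zeta$ jumps as $\eta$ leaves zero, and then apply (7).

*The line $\eta=0$.* For $0\le\zeta<1/4$, the convex function $H(\cdot,\zeta)$ has left derivative $-8+12\zeta<0$ and right derivative $4-12\zeta>0$ at $\varepsilon=\zeta$. Its minimum is therefore $H(\zeta,\zeta)=3-8\zeta+6\zeta^2$. Since $F(0,0)=0$, we have $G(0,0)=3$ and
$$G(0,0)-G(\zeta,0)\le8\zeta.\tag{8}$$

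*Small $\eta>0$.* Let $(s^*,\varepsilon^*)$ be the minimizer at $\zeta=0$. Note that $H(\varepsilon,0)=3+4\varepsilon+18\varepsilon^2$ for $\varepsilon\ge0$. For small $s\in(0,\eta]$, the candidate in Lemma 1(ii) gives
$$G(0,\eta)\le3+\eta^2-2\eta s+C\big(s^2+\bar\varepsilon(s)\big),\tag{9}$$
with $C$ independent of $\eta$. Thus $G(0,\eta)<3+\eta^2$. If $\varepsilon^*$ were zero, Lemma 1(i) would give $s^*\le0$ and $G(0,\eta)\ge3+\eta^2$. Hence $\varepsilon^*>0$.

For $0<\zeta\le\varepsilon^*$, using $(s^*,\varepsilon^*)$ as a candidate at $(\zeta,\eta)$ gives
$$G(0,\eta)-G(\zeta,\eta)\ge(1+4\varepsilon^*)^2-(1+4\varepsilon^*-6\zeta)^2\ge12\zeta.\tag{10}$$

Subtracting (8) from (10) and applying (7), we obtain
$$\int_0^\eta\big(b(0,\eta')-b(\zeta,\eta')\big)\,d\eta'\ge2\zeta.$$
So, for small $\eta>0$ and $0<\zeta\le\min\{\varepsilon^*,\eta\}$, there is an $\eta'\in[0,\eta]$ with
$$b(0,\eta')-b(\zeta,\eta')\ge2\zeta/\eta.\tag{11}$$

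Fix an affine plane through $\bar x$ on which $(\zeta,\eta)$ are coordinates. In this plane, the two states in (11) are a constant multiple of $\zeta$ apart, and they tend to $\bar x$ as $\eta\downarrow0$. Their difference quotient is at least $c/\eta$. This proves Theorem 1. □

If $W$ is an ellipsoid, then $\bar\varepsilon(s)=O(s^2)$. Taking $s=\theta\eta$ in (9), with a small fixed $\theta>0$, gives $G(0,\eta)\le3+(1-\theta)\eta^2$. Hence $(\eta-s^*)_+^2\le(1-\theta)\eta^2$, and so $s^*\ge\theta\eta/2$. By Lemma 1(iii), $\varepsilon^*\ge c_1\eta^2$ for a constant $c_1>0$. With $\zeta=c_1\eta^2$, inequality (11) becomes
$$b(0,\eta')-b(\zeta,\eta')\ge2\sqrt{c_1\zeta}.\tag{12}$$
Such a pair of states exists for every small $\zeta>0$. This proves Theorem 2. □

### 4.4 Polytopic Approximations

Replacing an ellipsoid by a polytope restores Lipschitz continuity, but the constant can deteriorate as the approximation improves.

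**Corollary 1 (Growth of the Lipschitz constant).** *Let $W$ be an ellipsoid of dimension at least two, centered at the origin. Fix the design above and $N\ge2$. There is $c>0$ with the following property for all small $\theta>0$. If $W'$ is a polytope with $W\subseteq W'\subseteq(1+\theta)W$, then the same data form a design for $W'$, and its optimal law has Lipschitz constant at least $c\,\theta^{-1/2}$.*

*Proof.* Choose $\theta_0>0$ with $(1+\theta_0)W\subseteq X_f$. The first assertion holds for $\theta\le\theta_0$. Primes will denote quantities for $W'$.

For $x\in U$, let $(\mathbf M,\mathbf v)$ be optimal for $W$. The open-loop sequence $\mathbf v^\circ:=(u^\circ,0,\dots,0)$ is admissible for $(1+\theta_0)W$. With $\lambda:=\theta/\theta_0$, consider the policy
$$\Big(\tfrac{1-\lambda}{1+\theta}\mathbf M,\ (1-\lambda)\mathbf v+\lambda\mathbf v^\circ\Big).$$
Its trajectory under $(1+\theta)\mathbf w$ is a convex combination of that of $(\mathbf M,\mathbf v)$ under $\mathbf w$ and that of $\mathbf v^\circ$ under $(1+\theta_0)\mathbf w$. It is therefore admissible for $W'$, and $V_N'\le V_N+C\theta$ on $U$.

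Since $\mathcal C_N'\subseteq\mathcal C_N$, strong convexity gives $|\mu_N'-\mu_N|^2\le V_N'-V_N\le C\theta$ on $U$. Apply (12) with $\zeta=C_1\theta$, where $C_1$ is a sufficiently large constant. This gives two states at distance $O(\theta)$ at which the values of $\mu_N'$ differ by at least $\sqrt\theta$. □

For example, circumscribing a regular $k$-gon about a disc gives a Lipschitz constant of at least $ck$, for one fixed system, cost and horizon.

## 5 Non-Existence of Continuous RHC Laws

One might hope to recover continuity on all of $X_N$ by changing the cost. The next result rules this out. By Remark 1 and Proposition 2, its thresholds $N\ge2$ and $n\ge3$ are both sharp.

**Theorem 3 (No continuous selection).** *Let $n\ge3$ and let $W$ be the Euclidean unit ball. There are a design with seven inputs and a state $\bar x\in X_2$ such that, for every $N\ge2$, every admissible RHC law is discontinuous at $\bar x$. The value function is also discontinuous at $\bar x$, for every choice of weights.*

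*Proof.* Write $x=(\xi_1,\dots,\xi_n)$ and $w=(\omega_1,\dots,\omega_n)$, and let $e_i$ be the coordinate vectors. The input is
$$u=(p,\ \delta_+,\ \delta_-,\ \rho_+-\tfrac12,\ \rho_--\tfrac12),\qquad p\in\mathbb R^3,$$
and the system is $x^+=(p,0)+w$. For both choices of sign, impose
$$|\delta_\pm|\le\rho_\pm,\qquad\rho_\pm\le1+\xi_2,\qquad\rho_\pm\le2\pm\xi_3,\qquad\pm\xi_1-1\le\delta_\pm\le1-\xi_2.\tag{13}$$
Complete the definition of $\mathcal Z$ with
$$|p_i-\xi_i|\le4(2-\xi_3)\quad(i=1,2),\qquad|x|_\infty\le2,\qquad|p|_\infty\le1.\tag{14}$$
All these inequalities are strict at $(x,u)=0$.

Take $X_f:=[-1,1]^n$. Let $K$ be given by $p=0$, $\delta_\pm=0$ and $\rho_\pm-\frac12=\xi_2/2$. This feedback is feasible on $X_f$ and has $A_K=0$. Any $Q,R\succ0$ and $P\succeq Q+K^TRK$ complete a design.

For small $s>0$, put $\varepsilon:=4s^2/7$ and consider the states $\pm se_1+\varepsilon e_2+2e_3$. Both tend to the boundary state $\bar x:=2e_3$. At these states, (14) forces $p_1=\pm s$ and $p_2=\varepsilon$.

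*Both states lie in $X_2$.* Consider the plus sign. At stage 0, take $p_3=1/2$ and $\delta_\pm=\rho_\pm=0$. The next state is $se_1+\varepsilon e_2+\frac12e_3+w$. At stage 1, take $p=0$, which satisfies (14) and the terminal constraint. With $\beta:=s+2s^2$, also take
$$\delta_+=\beta\omega_1-s^2(1+\omega_2),\qquad\rho_+=1+\varepsilon+\omega_2,\qquad\delta_-=-\varepsilon,\qquad\rho_-=\varepsilon.$$
The minus constraints in (13) hold because $\varepsilon\le s\le1/2$. For small $s$, the plus constraints follow from these bounds on $W$:
$$\begin{aligned}
s+\omega_1-1-\delta_+&\le s-\beta+2s^2=0,\\
\delta_++\omega_2&\le\sqrt{\beta^2+(1-s^2)^2}-s^2\le1-\varepsilon,\\
|\delta_+|-(1+\omega_2)&\le\frac{\beta^2}{2(1-s^2)}\le\varepsilon,\\
\rho_+-\omega_3&\le1+\varepsilon+\sqrt2\le\tfrac52.
\end{aligned}$$
For the other initial state, take $p_3=-1/2$. Changing the signs of $\xi_1$ and $\xi_3$ interchanges the two halves of (13), so the same verification applies.

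*The admissible first inputs stay apart.* Take any admissible policy, of any horizon $N\ge2$, at the state with the plus sign. Let $\delta(w)$ and $\rho(w)$ be the values of $\delta_+$ and $\rho_+$ at stage 1. By (13),
$$\delta(e_2)\le-\varepsilon,\qquad\delta(-e_2)\le\rho(-e_2)\le\varepsilon,\qquad\delta(e_1)\ge s.$$
As $\delta$ is affine, it follows that $\delta(0)\le0$ and $\partial_1\delta\ge s$.

An affine function $f$ that is nonnegative on the unit ball satisfies $|\nabla f|\le f(0)$. Consequently,
$$|\partial_if|^2\le f(e_2)f(-e_2),\qquad i\ne2.\tag{15}$$
Apply (15) to $\rho+\delta$ and $\rho-\delta$, and use the Cauchy–Schwarz inequality:
$$2s\le|\partial_1(\rho+\delta)|+|\partial_1(\rho-\delta)|\le2\sqrt{\rho(e_2)\rho(-e_2)}.$$
Hence $\rho(e_2)\ge s^2/\varepsilon=7/4$. Since $\rho(e_2)\le2+\varepsilon\le3$, applying (15) to $\rho$ also gives $|\partial_3\rho|\le\sqrt{3\varepsilon}$.

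Now evaluate the third constraint in (13) at $w^*:=\frac35e_2-\frac45e_3$:
$$\tfrac65+p_3\ \ge\ \rho(w^*)=\tfrac45\rho(e_2)+\tfrac15\rho(-e_2)-\tfrac45\partial_3\rho\ \ge\ \tfrac75-\sqrt{3\varepsilon}.$$
Thus $p_3\ge\frac15-\sqrt{3\varepsilon}$. At the state with the minus sign, the other half of (13) gives $p_3\le-\frac15+\sqrt{3\varepsilon}$. No selection from $\kappa_N$ can therefore have a limit at $\bar x$, which belongs to the closed set $X_2$.

Finally, suppose that $V_N$ were continuous at $\bar x$. Every limit of minimizers at states tending to $\bar x$ would then be the unique minimizer at $\bar x$. By compactness, $\mu_N$ would be continuous there, which has just been excluded. □

## 6 Robustness to Measurement Errors

Suppose that no disturbance acts, but that the state is measured with an error:
$$x(k+1)=Ax(k)+B\mu_N\big(x(k)+e(k)\big),\qquad x(k)+e(k)\in X_N.\tag{16}$$
The second condition excludes failures caused merely by an infeasible optimization problem.

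**Proposition 4 (Vanishing errors).** *If $W$ is a polytope or $0\in\operatorname{int}W$, then $e(k)\to0$ in (16) implies $x(k)\to0$.*

*Proof.* The measured state $\tilde x:=x+e$ satisfies $\tilde x^+=A\tilde x+B\mu_N(\tilde x)+\Delta$, where $\Delta(k):=e(k+1)-Ae(k)\to0$. If $0\in\operatorname{int}W$, then eventually $\Delta(k)\in W$ and (1) applies. If $W$ is a polytope, then $V_N$ is Lipschitz on $X_N$ [1, Prop. 8], so $V_N(\tilde x^+)\le\lambda^2V_N(\tilde x)+C|\Delta|$. In either case $\tilde x(k)\to0$. □

This leaves out the common model $w=Ed$, $|d|\le1$, with at least two disturbance channels but fewer channels than states. The conclusion can fail for that model, and for every other non-polytopic bound on $d$.

**Theorem 4 (No robustness).** *Let $D$ be a compact convex set that contains the origin and is not a polytope. There are a linear image $W=ED\subset\mathbb R^{11}$ of dimension two, a design for $W$, a state $\bar x\ne0$ and a nonempty open set $U\subset X_2$ with the following property.*

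*For every $N\ge2$, every $x(0)\in U$ and every positive sequence $(\epsilon_k)$, there are errors $|e(k)|\le\epsilon_k$ for which (16) holds, the true state and input remain in $\mathcal Z$, and*
$$x(k)=\bar x\qquad\text{for all }k\ge2.$$
*For $x(0)=\bar x$, the same holds with any admissible RHC law in place of $\mu_N$.*

*Proof.* By Klee's theorem, we may replace $D$ by a linear image in $\mathbb R^2$ that is not a polytope. Let $\mathcal K$ be the cone of affine functions that are nonnegative on $D$. It is closed, pointed and three-dimensional. It has infinitely many extreme rays, since otherwise $D$ would be a polygon.

Normalize nonzero elements of $\mathcal K$ to have maximum 1 on $D$. Choose linearly independent normalized extreme elements $\sigma_1,\sigma_2,\sigma_3$. By compactness, there are also normalized extreme elements $\phi_j$ converging to a normalized $\phi\in\mathcal K$, with $\phi_j\ne\phi$. Write
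$$\phi=\sum_i\beta_i\sigma_i,\qquad\phi_j-\phi=\sum_ir_i^j\sigma_i.$$
Then $r^j\to0$, and we may assume $|r^j|_\infty\le1$.

*The design.* The state is $x=(\xi,r,r',q,t,a)$, with $\xi\in\mathbb R^2$, $r,r'\in\mathbb R^3$ and scalars $q,t,a$. The input is $(p,\tau)\in\mathbb R\times\mathbb R^3$. For $d\in D$, let
$$\xi^+=d,\qquad r^+=r',\qquad(r')^+=0,\qquad q^+=t,\qquad t^+=a+p,\qquad a^+=0.$$
Put $\Gamma:=1+|\beta|_\infty$, $z_i:=\beta_it+r_i$ and $\omega:=2\Gamma(1-q)$. Impose
$$|\tau_i|\le\Gamma\sigma_i(\xi)+\omega,\qquad|\tau_i-z_i|\le\Gamma\big(1-\sigma_i(\xi)\big)+\omega,\qquad\sum_i\tau_i\ge-\omega.\tag{17}$$
In addition, bound $q$, $t$ and the entries of $r,r'$ in absolute value by 1, and $a,p$ by 5. Restrict $\xi$ to a box with $D$ in its interior.

For $\omega=0$, the first two inequalities in (17) are McCormick's relaxation [10] of the product $\tau_i=z_i\sigma_i(\xi)$. The product itself satisfies them for $\xi\in D$, since $|z_i|\le\Gamma$. If $q<1/2$ and $\xi\in D$, then $\tau=0$ satisfies (17) strictly. In particular, $(w,0)\in\operatorname{int}\mathcal Z$ for all $w\in W$.

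Let $K$ be the feedback $p=-a$, $\tau=0$. Then $A_K^2=0$, $KA_K=0$, and both $A_K$ and $K$ vanish on $W$. It follows that
$$X_f:=\{x:(x,Kx)\in\mathcal Z,\ (A_Kx+w,0)\in\mathcal Z\ \ \forall w\in W\}$$
is a robustly invariant polytope with the origin in its interior. It contains $(\xi,0,0,1,0,0)$ for every $\xi\in D$. The weights $Q=I$, $R=I$ and $P=I+K^TK+A_K^TA_K$ complete a design.

*A forced input.* Consider a state
$$x=(0,r,r^j,q,1,0)\tag{18}$$
within the state bounds, where either $q<1/2$ or $(q,r)=(1,0)$. We claim that $x\in X_2$, and that every admissible policy of horizon $N\ge2$ starts with $p=1$.

For feasibility, take $p=1$ at stage 0, with $\tau=0$ in the first case and $\tau_i=\beta_i\sigma_i(0)$ in the second. At stage 1, take $p=0$ and $\tau_i=z_i\sigma_i(d)$, so that $\sum_i\tau_i=\phi_j(d)\ge0$. The next state has the form $(\xi,0,0,1,0,0)$ with $\xi\in D$, and so lies in $X_f$.

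Conversely, under any admissible policy the state at stage 1 is $(d,r^j,0,1,p,0)$, where $p$ belongs to the first input. Hence $p\le1$ and $\omega=0$. At that stage $\tau_i$ is affine in $d$, and (17) gives $\Gamma\sigma_i\pm\tau_i\in\mathcal K$. Since $\sigma_i$ is extreme, $\tau_i$ is a multiple of $\sigma_i$. Evaluating the second inequality in (17) where $\sigma_i=1$ shows that $\tau_i=z_i\sigma_i$. The third inequality now reads
$$\phi_j-(1-p)\phi\in\mathcal K.$$
Since $\phi_j$ is extreme and is not a multiple of $\phi$, this forces $p=1$. The claim is proved.

*The first step.* Let $U$ be a small neighborhood of $(0,0,0,0,0,4)$ on which $a>3$. For $x(0)\in U$, let $t_1\le1$ be the value of $t$ at stage 1. It is also the value of $q$ at stage 2. Apart from terms fixed by $x(0)$, the cost is therefore at least
$$(t_1-a)^2+2t_1^2.$$
On $t_1\le1$ this has its unique minimum at $t_1=1$. The minimum is attained by taking $p=1-a$ at stage 0 and all other inputs zero, which is admissible when $U$ is small. Thus $U\subset X_2$. With $e(0)=0$, the next state is $x(1)=(0,r,0,q,1,0)$ with $|q|<1/2$.

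*The remaining steps.* Let $\bar x:=(0,0,0,1,1,0)$. For each $k\ge1$, choose $j$ with $|r^j|\le\epsilon_k$, and let $e(k)$ add $r^j$ to the component $r'$. If the true state is $x(1)$ or $\bar x$, the measured state has the form (18). Every admissible law then applies $p=1$, and the next true state is $\bar x$. The true state and input satisfy the constraints, because $r'$ appears in $\mathcal Z$ only through its own bounds. Induction completes the proof. □

**Remark 2.** With exact measurements, the optimal closed loop in Theorem 4 is exponentially stable and ISS by Proposition 3. Together, Proposition 4 and Theorem 4 give a second characterization: vanishing errors in (16) are tolerated by every design, for every linear image of $D$ and every horizon, if and only if $D$ is a polytope.

## 7 Conclusions

Among compact convex disturbance sets containing the origin, the Lipschitz continuity result of [1] holds for polytopes and for no other set. For ellipsoids, the best general interior exponent is exactly 1/2. With three or more states, continuity up to the boundary can be impossible for any cost. Input-to-state stability extends to every disturbance set, but for lower-dimensional non-polytopic sets it need not imply any tolerance of measurement errors. These limitations apply in particular to the ellipsoidal models for which affine policies are computed by second-order cone programming [1, 9].

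The examples are worst-case constructions. They use the mixed state and input constraints allowed in [1], and some of their inputs enter only the constraints and the cost. We have not determined whether the same characterizations hold for single-input systems, or when the state and input constraints are separate.
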